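# LOCAL RATES OF ESTIMATION IN SEMIPARAMETRIC MIXTURES OF EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

In a smooth semiparametric mixture of exponential families with an invertible sufficient statistic, the $\sqrt n$ rate for the structural parameter is known to fail once the support of the mixing distribution has an interior limit point. We replace this statement by a quantitative lower bound, governed by an effective number of atoms $k_n$. When the mixing distribution has infinite compact support inside the natural parameter space, the local minimax rate has exact order $(k_n/n)^{1/2}$ in the Weibull mixture and $(k_n^\theta/n)^{1/2}$ in the gamma mixture. These rates are attained knowing only compact ranges for the parameters. In the negative binomial mixture the factor lost against the parametric rate lies between $e^{ck_n}$ and $e^{Ck_n}$. In the normal mean mixture with countable compact support, we determine the logarithm of this factor to first order. For example, atoms at $j^{-\alpha}$ with geometric weights give the rate $n^{-\alpha/(2\alpha+1)+o(1)}$.

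*AMS subject classifications.* Primary 62G05; secondary 62G20, 62C20.

*Key words and phrases.* Semiparametric mixture, structural parameter, information, local minimax rate, adaptation.

## 1. Introduction.

This paper asks how much accuracy is lost when an unknown mixing distribution $G$ destroys the information for a real parameter $\theta$. Let

$$f(x|\theta,y)=\exp\big(ys(x,\theta)+t(x,\theta)+b(\theta,y)\big) \tag{1}$$

be a density with respect to a $\sigma$-finite measure $\lambda$. Here $\theta$ ranges over an open interval $\Theta$, and the natural parameter space $\mathscr Y$ does not depend on $\theta$. We observe $n$ independent variables from the distribution $P_{\theta,G}$ with density $\int f(x|\theta,y)\,dG(y)$.

Ishwaran [(1999), Theorem 3] showed that the $\sqrt n$ rate fails near $(\theta_0,G_0)$ if (1) is smooth in $\theta$, $s(\cdot,\theta_0)$ is invertible, and $G_0$ is discrete with a limit point inside $\mathscr Y$. It fails even if the support of $G_0$ is known. His proof uses completeness, following Van der Vaart (1988), and gives no indication of what the rate is. We will see that the answer depends on both the family and the way in which the atoms accumulate.

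To state the problem, fix $\theta_0$, $G_0$ and $0<\eta\le 1/2$, and let

$$\mathscr G_0=\{G\ll G_0:\ |dG/dG_0-1|\le\eta\}.$$

All members of $\mathscr G_0$ have the same support, by which we always mean the closed support. The *local minimax rate* $R_n$ is the infimum of those $r$ for which some estimator satisfies

$$P_{\theta,G}\{|\hat\theta_n-\theta|\ge r\}\le 1/4\qquad\text{whenever } |\theta-\theta_0|\le 1/\log n,\ G\in\mathscr G_0 .$$

The shrinking window for $\theta$ strengthens the lower bounds, and our estimators will not use it. Failure of the $\sqrt n$ rate is expressed by $\sqrt nR_n\to\infty$.

The mixing distribution enters through the following quantities. For a compact interval $K$ of length $|K|>0$, put $\Delta_0(G,K)=G(K)$ and

$$\Delta_k(G,K)=\min_{z_1,\dots,z_k\in K}\int_K\prod_{j=1}^k\frac{|y-z_j|}{|K|}\,dG(y),\qquad k_n(G,K)=\min\{k\ge1:\Delta_k(G,K)\le n^{-1/2}\}.$$

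Adding a zero at the midpoint of $K$ shows that

$$\Delta_{k+1}\le\Delta_k/2, \tag{2}$$

so $k_n\le1+\log_2n$. We call $k_n$ the *effective number of atoms*. It tends to infinity exactly when $K$ contains infinitely many support points. A useful test case is

$$G_0=\sum_{j\ge1}\pi_j\delta_{y_0+a_j},\qquad \pi_j\ge e^{-Cj},\qquad a_j=2^{-j}\ \text{ or }\ a_j=j^{-\alpha}\quad(\alpha>0), \tag{3}$$

with support in $K\subset\operatorname{int}\mathscr Y$. The Appendix shows that in this case

$$\Delta_k=e^{O(k)}a_1\cdots a_k. \tag{4}$$

Thus $k_n\asymp\sqrt{\log n}$ for the first sequence and $k_n\asymp\log n/\log\log n$ for the second.

EXAMPLE (Normal mean mixture). Let $X=Y+\sqrt\theta Z$, with $Y\sim G$ independent of a standard normal $Z$. Wu and Yang (2020) obtained polynomial rates when the number of atoms is bounded. For arbitrary bounded means, Kotekal (2024) found the minimax rate $\log\log n/\log n$. Nguyen, Le, Bariletto and Ho (2026) showed that an isolated atom improves this to a rate of the form $\exp(-c\log n/\log\log n)$, when the rest of $G$ ranges freely over a compact set. Those results do not determine the rate in Ishwaran's problem, where the support is infinite but known. We will find that for (3) with $a_j=j^{-\alpha}$,

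$$R_n=n^{-\alpha/(2\alpha+1)+o(1)}. \tag{5}$$

So every exponent between $0$ and $1/2$ arises from a support with a single limit point.

### 1.1. *Further examples.*

The same mixing distributions do much less damage in the other three models studied by Ishwaran (1999).

EXAMPLE (Gamma and Weibull mixtures). For $x,y,\theta>0$ the densities are

$$\Gamma(\theta)^{-1}y^\theta x^{\theta-1}e^{-yx}\qquad\text{and}\qquad\theta yx^{\theta-1}e^{-yx^\theta}.$$

Define $(\nu(\theta),\kappa(\theta))$ to be $(1,\theta)$ for the gamma and $(\theta,1)$ for the Weibull. In both cases $X^\nu$ has the Gamma$(\kappa,y)$ distribution. For the Weibull mixture, Honoré (1990) estimated $\theta$ from the smallest observations, Hahn (1994) showed that the information is singular, and Ishwaran (1996a, b) found optimal rates over classes defined by moment conditions. We will show that at each $G_0$ with infinite compact support in $(0,\infty)$,

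$$R_n\asymp\big(k_n^{\kappa(\theta_0)}/n\big)^{1/2}.$$

For (3) with $a_j=2^{-j}$, the factor lost is $(\log n)^{1/4}$ for the Weibull and $(\log n)^{\theta_0/4}$ for the gamma.

EXAMPLE (Negative binomial mixture). With $p=e^y\in(0,1)$ and $(\theta)_x=\Gamma(\theta+x)/\Gamma(\theta)$, the density is

$$\frac{(\theta)_x}{x!}\,p^x(1-p)^\theta,\qquad x=0,1,\dots.$$

For infinite compact support, the factor lost here grows exponentially in $k_n$.

Section 2 gives a lower bound for general families (1), which contains Ishwaran's theorem and does not require $G_0$ to be discrete or compactly supported. Section 3 states the rates in the four examples and evaluates the lower bound for each. Section 4 constructs the estimators. We claim matching upper bounds only for these four families.

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $P\phi=\int\phi\,dP$, and $\mathbb P_n$ is the empirical distribution.

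## 2. Vanishing information.

Let $f_\tau$ be the density of $P_{\theta_0+\tau,G_0}$, let $P_0=P_{\theta_0,G_0}$, and let $\|\cdot\|$ be the norm of $L^2(P_0)$.

CONDITION C. There is a $\rho\in L^2(P_0)$ such that $\omega(\tau)=\|f_\tau/f_0-1-\tau\rho\|$ is $o(|\tau|)$ as $\tau\to0$ from at least one side.

This follows from Condition C1 of Ishwaran (1999), by taking $h=0$ in his expansion (26).

For $\phi\in L^2(P_0)$ put

$$T_\phi(y)=\int\phi(x)f(x|\theta_0,y)\,d\lambda(x).$$

Call a compact interval $K\subset\operatorname{int}\mathscr Y$ *regular* if $f(\cdot|\theta_0,y)/f_0\in L^2(P_0)$ for $y\in K$, each $T_\phi$ is infinitely differentiable on $K$, and

$$M_k:=\sup_{\|\phi\|\le1}\ \sup_K\frac{|K|^k\,|T_\phi^{(k)}|}{k!}=O(2^{-k}).$$

LEMMA 1. *If $y_0\in\operatorname{int}\mathscr Y$ is a support point of $G_0$, every sufficiently short compact interval containing $y_0$ is regular.*

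The idea behind the lower bound is the following. A statistic $\mathbb P_n\phi$ with $\|\phi\|=1$ is undisturbed by the choice of $G\in\mathscr G_0$ only if $T_\phi$ is constant up to order $n^{-1/2}$ in $L^1(G_0)$. The completeness argument uses the fact that if $T_\phi$ vanishes on the support, then it vanishes on an interval. We need a version of this in which "vanishes" is replaced by "is small."

LEMMA 2. *Let $T$ be a real function with $k\ge1$ continuous derivatives on $K$. If $\Delta_{k-1}(G,K)>0$, then*

$$\sup_K|T|\le\frac{k}{\Delta_{k-1}(G,K)}\int_K|T|\,dG+\frac{|K|^k}{k!}\sup_K|T^{(k)}|.$$

This is an inequality of Remez type with a remainder; see Yomdin (2013) for versions using the supremum over a set. Now define, for regular $K$,

$$\mathscr S_K(\delta)=\{\phi:\|\phi\|\le1,\ \sup_K|T_\phi|\le\delta\},\qquad I_K(\delta)=\sup_{\phi\in\mathscr S_K(\delta)}(P_0\phi\rho)^2 .$$

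Thus $I_K(\delta)$ is the information for $\theta$ carried by statistics that are nearly insensitive to $y\in K$. The next lemma says that only such statistics need be considered. It combines the two-point method of Le Cam (1973) with convex duality, in the spirit of Donoho and Liu (1991) and Polyanskiy and Wu (2019).

LEMMA 3. *Let $K$ be regular, $k\ge1$, $\Delta_{k-1}(G_0,K)>0$ and*

$$\delta\ge\frac{k}{\eta\sqrt n\,\Delta_{k-1}(G_0,K)}+M_k. \tag{6}$$

*Suppose that $|\tau|\le1/\log n$, that $\xi=f_\tau/f_0-1$ lies in $L^2(P_0)$, and that $|P_0\phi\xi|\le1/(2\sqrt n)$ for all $\phi\in\mathscr S_K(\delta)$. Then $R_n\ge|\tau|/2$.*

The three lemmas are proved in the Appendix. Together they give the general bound.

THEOREM 4. *Assume Condition* C. *Let $K$ be a regular interval containing infinitely many support points of $G_0$, and put*

$$I_n=I_K\big(2^{-k_n(G_0,K)/3}\big).$$

(i) *For all large $n$, we have $R_n\ge|\tau|/2$ for every $|\tau|\le1/\log n$ such that*
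$$|\tau|\sqrt{I_n}+\omega(\tau)\le\frac1{2\sqrt n}.$$

(ii) *If $\omega(\tau)=O(\tau^2)$ from one side, then $R_n\ge c\min\{(nI_n)^{-1/2},n^{-1/4}\}$ for all large $n$.*

(iii) *With $s=s(\cdot,\theta_0)$, the sequence $I_n$ decreases to $\|\rho-E_0(\rho|s)\|^2$. In particular, $\sqrt nR_n\to\infty$ whenever $\rho$ is a function of $s$.*

PROOF. Write $k_n=k_n(G_0,K)$ and take $k=\lceil k_n/2\rceil$. For large $n$, (2) gives

$$\Delta_{k-1}\ge2^{k_n-k}\Delta_{k_n-1}>2^{k_n-k}n^{-1/2}.$$

The right side of (6) is therefore at most $\eta^{-1}k2^{k-k_n}+C2^{-k}$, which is eventually below $\delta=2^{-k_n/3}$. For $\phi\in\mathscr S_K(\delta)$ we have $|P_0\phi\xi|\le|\tau|\sqrt{I_n}+\omega(\tau)$. Lemma 3 gives (i), and (ii) follows from (i).

For (iii), choose nearly maximizing $\phi_n\in\mathscr S_K(2^{-k_n/3})$ and pass to a weak limit $\phi$ along a subsequence. Then $\|\phi\|\le1$, $T_\phi=0$ on $K$, and $(P_0\phi\rho)^2=\lim I_n$. The ratios $f(\cdot|\theta_0,y)/f_0$ are positive functions of $s$. By uniqueness of Laplace transforms, $T_\phi=0$ on $K$ is therefore equivalent to $E_0(\phi|s)=0$. Since every such $\phi$ in the unit ball belongs to all the sets $\mathscr S_K(\delta)$, the limit is as stated. If it is zero, (i) applies eventually with $|\tau|=A/\sqrt n$ for each fixed $A$. □

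Ishwaran's theorem follows on centering $K$ at the limit point, because $\rho$ is a function of $s$ when $s$ is bimeasurable. The limit in (iii) is the conditional information familiar from Lindsay (1983) and Van der Vaart (1988). What is new is the quantity $I_n$, which bounds the information available at sample size $n$.

## 3. Examples of sharp rates.

In addition to $k_n$, the normal mixture requires

$$l_n=\min\{k\ge1:\ \Delta_k(G_0,K)\le(k!/n)^{1/2}\}.$$

THEOREM 5. *Let $G_0$ have infinite support contained in a compact interval $K\subset\operatorname{int}\mathscr Y$, and let $k_n=k_n(G_0,K)$. As $n\to\infty$, with constants that may depend on $\theta_0$, $G_0$, $K$ and $\eta$:*

(a) *In the gamma and Weibull mixtures, $R_n\asymp(k_n^{\kappa(\theta_0)}/n)^{1/2}$.*

(b) *In the negative binomial mixture, $\log(\sqrt nR_n)\asymp k_n$.*

(c) *In the normal mean mixture, if the support of $G_0$ is countable, $\log(\sqrt nR_n)\sim\frac12\log(l_n!)$.*

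For (3) with $a_j=j^{-\alpha}$, (4) gives $\log(l_n!)\sim(\log n)/(2\alpha+1)$, and (5) follows.

At the other extreme, let the atoms form a convergent sequence with arbitrary positive weights $\pi_j$. Then $\Delta_k\le\sum_{j>k}\pi_j$ and $l_n\le k_n$, so rapidly decreasing weights make $\sqrt nR_n$ diverge as slowly as we please in all four models. Any quantitative form of Ishwaran's theorem must therefore depend on $G_0$.

This section proves the lower bounds in Theorem 5. For (a) and (b) we begin with three observations.

First, Lemma 1 lets us cover the support by regular intervals $K_1,\dots,K_J$ lying in its convex hull. Pooling the minimizing zeros for these intervals and using (2) gives

$$k_n\le\sum_ik_n(G_0,K_i)+\lceil\log_2J\rceil .$$

So for each large $n$, one of the $K_i$ with infinitely many support points has $k_n(G_0,K_i)\ge ck_n$.

Second, let $\rho=f_0^{-1}\int\partial_\theta f(\cdot|\theta_0,y)\,dG_0(y)$. Taylor's formula and the Cauchy–Schwarz inequality give, for $0<\tau\le1$,

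$$\omega(\tau)^2\le\tau^4\sup_{y\in K,\ \theta_0\le\theta\le\theta_0+1}\int\frac{(\partial_\theta^2f(x|\theta,y))^2}{f(x|\theta_0,y)}\,d\lambda(x).$$

The supremum is finite. In the gamma and Weibull cases the integrand is at most $C(1+|\log x|)^4x^{\theta_0-1}$ for $x\le1$, and at most $Cx^C\exp(-yx^{\nu(\theta_0)})$ for $x>1$. In the negative binomial case it is at most $C(1+x)^Cp^x$. Hence Theorem 4(ii) applies, and it remains to bound $I_{K_i}(\delta)$.

Third, we use the following consequence of the two-constants theorem [Ransford (1995), Section 4.3]. Suppose a family of analytic functions on a disc is uniformly bounded on compact subsets. If a member is bounded by $\delta\le1$ on a fixed segment in the disc, then it and its derivative are bounded by $C\delta^c$ on any fixed compact subset.

EXAMPLE (Gamma and Weibull lower bound). Work with $u=x^{\nu(\theta_0)}$, and write $\kappa=\kappa(\theta_0)$. Let $a$ be the smallest support point, let $y_1=3a/2$, and let $q$ be the Gamma$(\kappa,y_1)$ density. The density of $u$ under $P_0$ is at least $cq$, so $\int\phi^2q\le C$ when $\|\phi\|\le1$.

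The Laguerre polynomials $L_j(u)=L_j^{(\kappa-1)}(y_1u)$ form an orthogonal basis of $L^2(q)$ with squared norms $\gamma_j=(\kappa)_j/j!\asymp(1+j)^{\kappa-1}$. Their generating function is [Szegő (1975), Chapter 5]

$$\sum_jL_j(u)w^j=(1-w)^{-\kappa}e^{-\mu u},\qquad\mu=\frac{y_1w}{1-w},\qquad|w|<1. \tag{7}$$

At $w=1-y_1/y$, the right side is the ratio of the Gamma$(\kappa,y)$ density to $q$.

Take $\phi\in\mathscr S_{K_i}(\delta)$ and put $\phi_j=\int\phi L_jq$. Then $\sum\phi_j^2/\gamma_j\le C$, and $T_\phi(y)=\sum\phi_j(1-y_1/y)^j$ for $y\ge a$. The third observation bounds $\sum\phi_jw^j$ by $C\delta^c$ on $|w|\le1/2$. Hence $|\phi_j|\le C\delta^c2^j$.

Let $\dot f_y$ be the $\theta$-derivative at $\theta_0$ of the density of $u$ given $y$, where $y$ is a support point. Then $\dot f_y/q\in L^2(q)$ because $2y>y_1$. In the Weibull case, $\dot f_y=\theta_0^{-1}(d/du)(yue^{-yu}\log u)$. The Laplace transform of $\dot f_y$ at $\mu$ is

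$$\Big(\frac y{y+\mu}\Big)^{\kappa}\log\frac y{y+\mu}\quad\text{(gamma)},\qquad\frac{\mu y\,[\Gamma'(2)-\log(y+\mu)]}{\theta_0(y+\mu)^2}\quad\text{(Weibull)}.$$

Put $r_j=\int L_j\dot f_y$, $v=1-y_1/y$ and $\ell(w)=\log[(1-w)/(1-vw)]$. By (7), $\sum r_jw^j$ equals, respectively,

$$\frac{\ell(w)}{(1-vw)^{\kappa}}\qquad\text{and}\qquad\frac{y_1w\,[\Gamma'(2)-\log y+\ell(w)]}{\theta_0\,y\,(1-vw)^2}.$$

Since $|v|$ is bounded away from $1$, we get $|r_j|\le C/(1+j)$ uniformly in $y$. Parseval's identity and the Cauchy–Schwarz inequality now give, for $N\ge1$,

$$\Big|\int\phi\dot f_y\Big|=\Big|\sum_j\frac{\phi_jr_j}{\gamma_j}\Big|\le C\delta^c2^N+C\Big(\sum_{j>N}j^{-1-\kappa}\Big)^{1/2}.$$

Take $N=\lfloor(c/2)\log_2(1/\delta)\rfloor$ and integrate over $G_0$. For small $\delta$ this yields

$$I_{K_i}(\delta)\le C(\log(1/\delta))^{-\kappa}.$$

Theorem 4(ii) gives $R_n\ge c(k_n^\kappa/n)^{1/2}$.

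EXAMPLE (Negative binomial lower bound). Let $p_+$ be the largest value of $p$ on the support, and fix $p_1\in(p_+^2,p_+)$. Then $f_0(x)\ge c(\theta_0)_xp_1^x/x!$. By the Cauchy–Schwarz inequality, the functions

$$\Psi(p)=\sum_x\phi(x)\frac{(\theta_0)_x}{x!}p^x,\qquad\|\phi\|\le1,$$

are analytic and locally uniformly bounded on $|p|<\sqrt{p_1}$. This disc contains $[0,p_+]$. Since $T_\phi=(1-p)^{\theta_0}\Psi$, both $\Psi$ and $\Psi'$ are $O(\delta^c)$ on $[0,p_+]$ when $\phi\in\mathscr S_{K_i}(\delta)$.

From $\partial_\theta\log(\theta)_x=\int_0^1v^{\theta-1}(1-v^x)(1-v)^{-1}dv$ we obtain

$$P_0\phi\rho=\int(1-p)^{\theta_0}\Big[\Psi(p)\log(1-p)+\int_0^1v^{\theta_0-1}\frac{\Psi(p)-\Psi(vp)}{1-v}\,dv\Big]dG_0 .$$

Therefore $I_{K_i}(\delta)\le C\delta^c$, and $\sqrt nR_n\ge c\min\{e^{ck_n},n^{1/4}\}$. Because $k_n\le1+\log_2n$, it follows that $\log(\sqrt nR_n)\ge ck_n$ eventually.

EXAMPLE (Normal lower bound). Here the rate can be slower than $n^{-1/4}$, so we use Lemma 3 directly. Translate so that $G_0$ has mean zero. By Jensen's inequality, $f_0$ is at least a constant multiple of the $N(0,\theta_0)$ density. Expanding $\phi$ in Hermite polynomials gives, for $\|\phi\|\le1$,

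$$T_\phi(y)=\sum_jc_jy^j,\qquad|c_j|\le C^{j+1}/\sqrt{j!}. \tag{8}$$

Hence $M_k\le C^k/\sqrt{k!}$ for $k\ge1$, and $K$ itself is regular.

Take $k=l_n$, which tends to infinity. Then $1\ge\Delta_{k-1}>((k-1)!/n)^{1/2}$, so (6) holds with $\delta=C^k/\sqrt{k!}$. Let $\phi\in\mathscr S_K(\delta)$. By (8), the polynomial $\sum_{j<k}c_jy^j$ is bounded by $C^k/\sqrt{k!}$ on $K$. The coefficients of a polynomial of degree below $k$ are at most $C^k$ times its supremum on $K$. Thus $|c_j|\le C^k/\sqrt{k!}$ for $j<k$.

For $0<\tau\le1/k$ and $y\in K$, the heat equation gives

$$|E(y+\sqrt\tau Z)^j-y^j|\le\tau j^2\big(C+\sqrt{\tau j}\big)^j\le\tau C^j\max\{1,j/k\}^{j/2}.$$

When $\tau<\theta_0$ we have $\xi\in L^2(P_0)$ and

$$|P_0\phi\xi|=\Big|\int[ET_\phi(y+\sqrt\tau Z)-T_\phi(y)]\,dG_0\Big|\le\frac{\tau C^k}{\sqrt{k!}}+\tau\sum_{j\ge k}\Big(\frac C{\sqrt k}\Big)^j\le\frac{\tau C^k}{\sqrt{k!}}.$$

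Choose $\tau=C_1^{-k}(k!/n)^{1/2}$ with $C_1$ large. Since $k!/n\le k$, we have $\tau\le e^{-k}\le1/k$. This also gives $\tau\le1/\log n$ when $k\ge\log\log n$; otherwise $\tau\le n^{-1/2+o(1)}$ and the same bound holds eventually. Lemma 3 yields

$$\sqrt nR_n\ge\tfrac12C_1^{-l_n}\sqrt{l_n!},$$

which is the lower bound in (c).

## 4. Estimation.

Let $\Theta_0=[\theta_-,\theta_+]\subset(0,\infty)$ contain $\theta_0$ in its interior, and let $K\subset\operatorname{int}\mathscr Y$ be a compact interval. We drop $K$ from the notation $\Delta_k(G,K)$ and $k_n(G,K)$.

THEOREM 6. (a) *In the gamma and Weibull mixtures there is an estimator, depending only on $\Theta_0$ and $K$, such that*

$$\hat\theta_n-\theta=O_p\big((k_n(G)^{\kappa(\theta)}/n)^{1/2}\big),$$

*uniformly over $\theta\in\Theta_0$ and all distributions $G$ on $K$.*

(b) *In the negative binomial mixture the same holds with the rate $C^{k_n(G)}/\sqrt n$.*

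(c) *In the setting of Theorem* 5(c) *there is an estimator, depending on $G_0$, such that for every $\varepsilon>0$,*

$$\hat\theta_n-\theta=O_p\big((l_n!)^{1/2+\varepsilon}/\sqrt n\big),$$

*uniformly over $\Theta_0\times\mathscr G_0$.*

For $G\in\mathscr G_0$, (2) gives $k_n(G)\le k_n(G_0)+1$. Also $k_n^{1/\log n}$ is bounded. So Theorem 6 completes the proof of Theorem 5. It shows too that in the gamma and Weibull mixtures, knowing the atoms exactly and their weights approximately does not improve the rate.

For (a) and (b) we use the rate parameter $\beta$. It equals $y$ in the gamma and Weibull models, and $1/p-1$ in the negative binomial model, for which we set $\kappa(\theta)=\theta$. Mixing distributions are transferred to this scale, on which $K$ becomes $[\beta_-,\beta_+]\subset(0,\infty)$. Until the last example, constants depend only on $\Theta_0$ and $K$.

The next lemma adds uniform estimates to the mixture identities of Jewell (1982) and Lindsay [(1995), page 55]. It says that lowering $\theta$ amounts to moving a little mixing mass far beyond $\beta_+$.

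LEMMA 7. *Let $\theta'=\theta-\tau<\theta$, both in $\Theta_0$, and let $\beta\in[\beta_-,\beta_+]$. There is a positive variable $Z_\beta$ with $f(\cdot|\theta',\beta)=Ef(\cdot|\theta,Z_\beta)$ such that*

$$|Ee^{-jZ_\beta}-e^{-j\beta}|\le C\tau\quad(j=1,2),\qquad P\{Z_\beta\ge m\}\ge c\tau m^{-\kappa(\theta)}\quad(m\ge C).$$

To detect that mass we need statistics whose expectations have prescribed zeros.

LEMMA 8. *Let $N\ge2$ be an integer, let $L\ge1$, and let $\kappa$ lie in a compact subset of $(0,\infty)$. For finitely many $\zeta_j>0$ with $\sum\zeta_j\le L$, there is a smooth $g$ on $[0,\infty)$ such that $|g(u)|+|g'(u)|\le C(1+u)^{1-N}$ and*

$$Eg(U)=\Big(\frac w{1+w}\Big)^{\kappa+2N}\prod_j\frac{w-\zeta_j}{w+\zeta_j}\qquad\text{when }U\sim\operatorname{Gamma}(\kappa,w),\ w>0.$$

*The constant depends only on $N$, $L$ and the range of $\kappa$.*

Both lemmas are proved in the Appendix. For $P$ and $P'$ with distribution functions $F$ and $F'$, define

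$$D_h(P,P')=\sup_{x\ge0}\frac{|F(x)-F'(x)|}{(1+x/h)^{\theta_+}},$$

and let $D_\infty$ be the Kolmogorov distance. Adaptation is possible because the following inequality needs only one of the two mixing distributions to have few effective atoms.

LEMMA 9. *Let $\theta'\le\theta$ lie in $\Theta_0$, and let $G,G'$ be distributions on $K$. Put $P=P_{\theta,G}$, $P'=P_{\theta',G'}$ and $\Delta=\min\{\Delta_k(G),\Delta_k(G')\}$. There are constants $h_0<1$ and $k_0$ such that:*

(a) *In the gamma and Weibull mixtures, $\theta-\theta'\le C[h^{-\theta}D_h(P,P')+\Delta]$ for $0<h\le h_0$ and $1\le k\le h^{-\nu(\theta)}$.*

(b) *In the negative binomial mixture, $\theta-\theta'\le C^kD_\infty(P,P')+C\Delta$ for $k\ge k_0$.*

PROOF. Let $\tau=\theta-\theta'>0$, $\kappa=\kappa(\theta)$ and $\nu=\nu(\theta)$. Put $m=h^{-\nu}$ in (a) and $m=k$ in (b). Then $k\le m$, and $m$ may be assumed large. By Lemma 7, $P'=P_{\theta,H}$, where $H$ is the law of $Z_\beta$ with $\beta\sim G'$, and

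$$H[m,\infty)\ge c\tau m^{-\kappa}.$$

Let $G_*\in\{G,G'\}$ attain $\Delta$. Let $\beta_1,\dots,\beta_k$ be its minimizing zeros on the $\beta$ scale, and append $Ak$ further zeros at $\beta_+$, where $A$ is an integer. Put

$$B(\beta)=\prod_j\frac{\beta-\beta_j}{\beta+\beta_j}.$$

Then $|B|\le1$ on the right half-plane, and for a large fixed $A$,

$$\int B^2dG_*\le\int|B|\,dG_*\le C^k\Big(\frac{\beta_+-\beta_-}{\beta_++\beta_-}\Big)^{Ak}\Delta\le\Delta .$$

On $[m,\infty)$ each of the $O(m)$ factors is at least $1-2\beta_+/m$, so $B^2\ge c$ there.

We also have

$$\int B^2dH\le\int B^2dG'+C\tau. \tag{9}$$

Indeed, $Q(v)=B^2(-\log v)$ takes values in $[0,1]$ on $(0,1)$. By Cauchy's estimate, its first two derivatives are bounded by $C$ near $[e^{-\beta_+},e^{-\beta_-}]$. For $v_0$ in that interval and every $v\in(0,1)$, it follows that

$$Q(v)\le Q(v_0)+Q'(v_0)(v-v_0)+C(v-v_0)^2 .$$

Take $v=e^{-Z_\beta}$ and $v_0=e^{-\beta}$. Lemma 7 shows that $E(v-v_0)$ and $E(v-v_0)^2$ are $O(\tau)$, which proves (9).

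Next define two weights. In case (a), fix an integer $N>3+\theta_++\theta_+/\theta_-$ and set

$$W=\Big(\frac\beta{\beta+m}\Big)^{\kappa+2N},\qquad W_1=W\,\frac{\beta-\beta_+}{\beta+\beta_+}.$$

In case (b), set

$$W=\Big(\frac\beta{\beta+1}\Big)^{\theta+A'k}\prod_j\Big(\frac{\beta+\beta_j}{\beta+1}\Big)^2,\qquad W_1=W\,\frac{\beta-\beta_+}{\beta+1},$$

where the fixed integer $A'$ is so large that $W\le2^{-k}$ on $(0,\beta_+]$. In both cases $W\ge0$, and $W_1$ has the sign of $\beta-\beta_+$. Both weights are at least $c$ on $[m,\infty)$ and are $O(m^{-\kappa-1})$ on $(0,\beta_+]$.

If $G_*=G$, put $T=B^2W$. Then

$$\int T\,d(H-G)\ge c\tau m^{-\kappa}-Cm^{-\kappa-1}\Delta .$$

If $G_*=G'$, put $T=B^2W_1$. Then $\int T\,dG\le0$, and (9) gives

$$\int T\,d(H-G)\ge c\tau m^{-\kappa}-Cm^{-\kappa-1}(\Delta+\tau).$$

For large $m$, either case yields

$$\tau\le Cm^\kappa\Big|\int T\,d(H-G)\Big|+C\Delta. \tag{10}$$

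It remains to write $T(\beta)=\int\phi f(\cdot|\theta,\beta)\,d\lambda$, so that the integral in (10) becomes $P'\phi-P\phi$.

In case (a), $(X/h)^\nu$ is Gamma$(\kappa,\beta/m)$. Apply Lemma 8 to the positive zeros of $T$ divided by $m$, whose sum is bounded because $k\le m$. Take $\phi(x)=g((x/h)^\nu)$. Integration by parts gives

$$|P'\phi-P\phi|\le D_h(P,P')\int_0^\infty|g'(u)|(1+u^{1/\nu})^{\theta_+}du\le CD_h(P,P').$$

Since $m^\kappa=h^{-\theta}$, this proves (a).

In case (b), $(\beta-\beta_j)/(\beta+1)=1-(1+\beta_j)p$. Hence $T=(1-p)^\theta\sum_xc_xp^x$, where the polynomial has degree $O(k)$ and $\sum|c_x|\le C^k$. Take $\phi(x)=c_xx!/(\theta)_x$. Then $\sum|\phi(x)|\le C^k$, and (b) follows. □

We now prove the three parts of Theorem 6.

EXAMPLE (Gamma and Weibull estimation). The true distribution function satisfies $F(x)\le Cx^\theta$, and its empirical version satisfies

$$E\sup_{x\le z}|F_n(x)-F(x)|\le C(F(z)/n)^{1/2}.$$

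For $F(z)\le1/2$ this is Doob's inequality for the martingale $(F_n-F)/(1-F)$. Otherwise it is the usual bound for the Kolmogorov statistic. Summing over the ranges $x\le2^jh$, $j\ge0$, gives

$$ED_h(\mathbb P_n,P_{\theta,G})\le C\sum_{j\ge0}2^{-j\theta_+}\big((2^jh)^\theta/n\big)^{1/2}\le C(h^\theta/n)^{1/2}. \tag{11}$$

Let $h$ range over those points $2^{-j}h_0$, $j\ge0$, that exceed $(\log n)^{-2-1/\theta_-}$. Choose $(\hat h,\hat\theta_n,\hat G)$ to minimize, within $1/n$,

$$\Lambda(h,\vartheta,G')=h^{-\vartheta}D_h(\mathbb P_n,P_{\vartheta,G'})+\Delta_{\lfloor h^{-\nu(\vartheta)}\rfloor}(G')+(nh^\vartheta)^{-1/2}$$

over this grid, $\vartheta\in\Theta_0$ and distributions $G'$ on $K$. By separability the infimum can be taken over a fixed countable set, so the choice can be made measurably. Write $\hat\Lambda$ for the value attained.

Let $(\theta,G)$ be the true parameter, and put $r_n=(k_n(G)^{\kappa(\theta)}/n)^{1/2}$. For large $n$ there is a largest grid point $h_*$ with $h_*^{-\nu(\theta)}\ge k_n(G)$, and it satisfies $h_*^{-\theta}\le Cnr_n^2$. By (11),

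$$\hat\Lambda\le\Lambda(h_*,\theta,G)+1/n=O_p(r_n).$$

Because $\nu$ is nondecreasing, Lemma 9(a) applies with $k=\lfloor\hat h^{-\nu(\hat\theta_n)}\rfloor$, whichever of $\theta$ and $\hat\theta_n$ is larger. It gives

$$|\hat\theta_n-\theta|\le C\hat h^{-|\hat\theta_n-\theta|}\big[\hat\Lambda+\hat h^{-\theta}D_{\hat h}(\mathbb P_n,P_{\theta,G})\big]. \tag{12}$$

Since $D_h\le D_\infty$ and $1/\hat h$ is at most a power of $\log n$, (12) first shows that $\hat\theta_n-\theta=O_p(n^{-1/3})$. Hence $\hat h^{-|\hat\theta_n-\theta|}\to1$ in probability. The last term of $\Lambda$ then forces $\hat h^{-\theta}=O_p(nr_n^2)$.

For fixed $M$, summing (11) along the geometric grid gives

$$E\sum_{h:\ h^{-\theta}\le Mnr_n^2}h^{-\theta}D_h(\mathbb P_n,P_{\theta,G})\le C\sqrt M\,r_n .$$

The bracket in (12) is therefore $O_p(r_n)$. All these bounds are uniform in $(\theta,G)$, which proves (a).

EXAMPLE (Negative binomial estimation). Minimize $D_\infty(\mathbb P_n,P_{\vartheta,G'})$ within $1/n$ over $\vartheta\in\Theta_0$ and $G'$ on $K$. The fitted and true distributions are then $O_p(n^{-1/2})$ apart in $D_\infty$. Lemma 9(b) with $k=\max\{k_0,k_n(G)\}$ proves (b).

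EXAMPLE (Normal estimation). We use a polynomial test at an isolated atom, a device also used by Nguyen, Le, Bariletto and Ho (2026). To obtain the exact exponent, its degree must be only slightly larger than $l_n$. Define

$$D(P,P')=\sum_{j\ge1}\frac{|Px^j-P'x^j|}{A^j\sqrt{j!}}.$$

Since $P_{\theta,G}x^{2j}\le C^jj!$, a large fixed $A$ gives $ED(\mathbb P_n,P_{\theta,G})\le C/\sqrt n$. Let $(\hat\theta_n,\hat G)$ minimize $D(\mathbb P_n,\cdot)$ within $1/n$ over $\Theta_0\times\mathscr G_0$. The fitted and true distributions are then $O_p(n^{-1/2})$ apart in $D$.

This estimator is uniformly consistent. By compactness, it is enough to check that two mixtures with mixing distributions on $K$ and equal moments have the same $\theta$. That holds because their moment generating functions are entire, with logarithms $\theta u^2/2+O(|u|)$ for real $u$.

The support $S$ of $G_0$ is countable and compact, so it has an isolated point $y_*$, which is an atom. Let $2d$ be the distance from $y_*$ to $S'=S\setminus\{y_*\}$, and put $C_0=(|K|+1)/d$. Fix $0<\varepsilon<1$. Constants may now depend on $\varepsilon$ and $G_0$.

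A countable compact set has logarithmic capacity zero, so the $m$th root of the supremum norm of its $m$th Fekete polynomial tends to zero [Ransford (1995), Sections 3.2 and 5.5]. Hence there is a polynomial $Q$ of some degree $m\ge1$, with zeros in $S'$, such that $Q(y_*)=1$ and

$$|Q|<(2C_0)^{-m/\varepsilon}\quad\text{on a complex neighborhood of }S'.$$

Let $z_1,\dots,z_k$ attain $\Delta_k=\Delta_k(G_0)$, and put

$$T(y)=(y-y_*)^2\,Q(y)^{\lceil\varepsilon k/m\rceil}\prod_{j:\,|z_j-y_*|\ge d}\frac{y-z_j}{y_*-z_j}.$$

For large $k$, the degree $N$ of $T$ is at most $(1+2\varepsilon)k$, and its coefficients are bounded by $C^k$. It has three further properties.

1. Each omitted zero is at distance at least $d$ from $S'$. So $|T(y)|\le C\prod_{j\le k}(|y-z_j|/|K|)$ on $S$, and $\int|T|\,dG\le C\Delta_k$ for $G\in\mathscr G_0$.
2. We have $T''(y_*)=2$, while $|T|\le C2^{-k}$ on a fixed complex neighborhood of $S'$. By Cauchy's estimate, $\int T''dG\ge c$ for $G\in\mathscr G_0$ and large $k$.
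3. We have $|T|\le C$ within complex distance $1/k$ of $S$. Near $y_*$ this follows from the bound $(1+1/(kd))^{3k}$ for the normalized factors.

Given $\theta'\in\Theta_0$, let $\phi$ be the polynomial $\sum_i(-\theta'/2)^iT^{(2i)}/i!$. With $\tau=\theta-\theta'$,

$$P_{\theta,G}\phi-P_{\theta',G'}\phi=\int T\,d(G-G')+\sum_{i\ge1}\frac{(\tau/2)^i}{i!}\int T^{(2i)}dG .$$

By property 3 and $N\le3k$, we have $|T^{(2i)}|/i!\le C(3k^3)^i$ on $S$. If $|\tau|\le k^{-7}$, the terms with $i\ge2$ therefore total $O(|\tau|/k)$.

On the other hand, the inequality

$$\frac{j!}{i!\,(j-2i)!}\sqrt{(j-2i)!}\le3^{j/2}\sqrt{j!}$$

shows that $|P\phi-P'\phi|\le C^k\sqrt{N!}\,D(P,P')$. Combining these facts, for all large $k$, all $G,G'\in\mathscr G_0$ and $|\tau|\le k^{-7}$,

$$|\tau|\le C\Delta_k+(k!)^{1/2+2\varepsilon}D(P_{\theta,G},P_{\theta',G'}). \tag{13}$$

Apply (13) to the true and fitted parameters, with $\tau\ne0$ and $k=\min\{l_n,\lfloor|\tau|^{-1/7}\rfloor\}$. By consistency, $k$ is large with probability tending to one. If $k<l_n$, then $|\tau|>(k+1)^{-7}$, so $C\Delta_k\le C2^{-k}\le|\tau|/2$. If $k=l_n$, then $\Delta_k\le(l_n!/n)^{1/2}$. In both cases $\tau=O_p((l_n!)^{1/2+2\varepsilon}/\sqrt n)$. Since $\varepsilon$ is arbitrary, this proves (c). □

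For the distributions (3), knowledge of the support alone suffices. Take $z_1,\dots,z_k$ to be the first $k$ atoms. By (4), $\prod_j(|y-z_j|/|K|)\le C^k\Delta_k$ everywhere on $S$. After enlarging $C_0$, property 1 holds for every distribution on $S$, and it is the only one of the three properties applied to $G'$. So $\hat G$ may range over all distributions on $S$.

## APPENDIX

PROOF OF LEMMA 1. Suppress $\theta_0$, and choose $r>0$ with $[y_0-3r,y_0+3r]\subset\operatorname{int}\mathscr Y$. Since $G_0$ charges $[y_0-r,y_0+r]$, we have $f_0\ge c\exp(y_0s-r|s|+t)$. Hence

$$\sup_{|z-y_0|\le r}|e^{zs+t}|^2/f_0\le C\exp(y_0s+3r|s|+t),$$

and the right side is $\lambda$-integrable. By the Cauchy–Schwarz inequality, $\int\phi e^{zs+t}d\lambda$ is analytic and bounded by $C\|\phi\|$ on this complex disc. The normalizer $\int e^{zs+t}d\lambda$ is analytic and bounded away from zero on a smaller disc, of radius $r'$ say. So $T_\phi$ is analytic and bounded by $C\|\phi\|$ there. If $y_0\in K$ and $|K|<r'/3$, Cauchy's estimate on discs of radius $2|K|$ gives $M_k\le C2^{-k}$. □

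PROOF OF LEMMA 2. Rescale so that $|K|=1$, and let $M=\sup_K|T^{(k)}|/k!$. We average an interpolation formula over nodes weighted by a determinant, as in the volume sampling of Deshpande, Rademacher, Vempala and Wang (2006). Put

$$V_k(y_1,\dots,y_k)=\prod_{i<j}|y_i-y_j|,\qquad Z_k=\int_{K^k}V_k\,dG^k,\qquad Z_0=1.$$

Integrating out the last variable gives $Z_j\ge\Delta_{j-1}Z_{j-1}>0$ for $1\le j\le k$. Lagrange interpolation with remainder gives, for $y\in K$,

$$V_k(y_1,\dots,y_k)|T(y)|\le\sum_{j=1}^k|T(y_j)|\,V_{k-1}\big((y_i)_{i\ne j}\big)+MV_k(y_1,\dots,y_k).$$

This remains true when two nodes coincide. Integrating over the nodes yields $Z_k|T(y)|\le kZ_{k-1}\int_K|T|\,dG+MZ_k$. Divide by $Z_k$. □

PROOF OF LEMMA 3. Put $\varepsilon=1/(2\sqrt n)$. If $\|\phi\|\le1$ and $(\eta/2)\int_K|T_\phi|\,dG_0\le\varepsilon$, then Lemma 2 and (6) give $\phi\in\mathscr S_K(\delta)$, and so $|P_0\phi\xi|\le\varepsilon$. By homogeneity,

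$$P_0\phi\xi\le\varepsilon\|\phi\|+\frac\eta2\int_K|T_\phi|\,dG_0\qquad\text{for all }\phi\in L^2(P_0). \tag{14}$$

Let $Ah=f_0^{-1}\int h(y)f(\cdot|\theta_0,y)\,dG_0(y)$. This is a contraction from $L^2(G_0)$ to $L^2(P_0)$, and $P_0(\phi Ah)=G_0(hT_\phi)$. The set

$$\{Ah+r:\ |h|\le(\eta/2)1_K,\ \|r\|\le\varepsilon\}$$

is convex and weakly compact, and the right side of (14) is its support function. By the separation theorem it contains $\xi$. Write $\xi=Ah+r$ accordingly.

Put $\bar h=h-G_0h$ and $dG=(1+\bar h)\,dG_0$, so that $G\in\mathscr G_0$. Since $P_0\xi=0$, we have $\xi-A\bar h=r-P_0r$, whose norm is at most $\varepsilon$. The density of $P_{\theta_0,G}$ is $f_0(1+A\bar h)\ge f_0/2$. Hence

$$\chi^2(P_{\theta_0+\tau,G_0},P_{\theta_0,G})\le2\varepsilon^2=\frac1{2n}.$$

The $n$-fold products are thus within $\frac12(e^{1/2}-1)^{1/2}<0.41$ in total variation. Under one of them, any estimator errs by at least $|\tau|/2$ with probability greater than $1/4$. □

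PROOF OF LEMMA 7. For the gamma model take $Z_\beta=\beta/V$, where $V\sim\operatorname{Beta}(\theta',\tau)$. The mixture identity holds because $V$ times an independent Gamma$(\theta,1)$ variable is Gamma$(\theta',1)$. Mixing a Poisson mean over both sides gives the identity for the negative binomial model.

The function $v\mapsto e^{-j\beta/v}$ is Lipschitz on $(0,1]$, and $E(1-V)=\tau/\theta$. This gives the first estimate. Since $1/\Gamma(\tau)\ge c\tau$, the density of $V$ is at least $c\tau v^{\theta-1}$ on $(0,1/2]$. This gives the second.

For the Weibull model put $\sigma=\theta'/\theta$ and $Z_\beta=\beta^{1/\sigma}V$, where now $V$ is positive stable with $Ee^{-uV}=\exp(-u^\sigma)$. Then $Ee^{-uZ_\beta}=\exp(-\beta u^\sigma)$. Taking $u=x^\theta$ gives the identity, and taking $u=1,2$ gives the first estimate.

Integrating the series for the stable density [Pollard (1946)] gives

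$$P\{V>z\}=\frac1\pi\sum_{j\ge1}(-1)^{j+1}\frac{\Gamma(j\sigma)}{j!}\sin(\pi j\sigma)\,z^{-j\sigma}.$$

For $\theta_-/\theta_+\le\sigma<1$ we have $|\sin(\pi j\sigma)|\le j\sin(\pi\sigma)$ and $\Gamma(j\sigma)\le C\Gamma(j)$. The first term therefore dominates for $z\ge C$, and

$$P\{V>z\}\ge c\sin(\pi\sigma)z^{-\sigma}\ge c\tau/z.$$

The second estimate follows. □

PROOF OF LEMMA 8. Let $B(w)=\prod_j(w-\zeta_j)/(w+\zeta_j)$ and

$$\Phi(w)=w^{2N}(1+w)^{-\kappa-2N}B(w).$$

On $|w|\ge2L$, the function $w^\kappa\Phi(w)=(1+1/w)^{-\kappa-2N}B(w)$ is analytic in $1/w$. It is bounded by $C$ there, because $|B|\le\exp(4\sum\zeta_j/|w|)$. So it equals $\sum c_jw^{-j}$ with $|c_j|\le C(2L)^j$.

Define the entire function $g(u)=\sum c_ju^j/(\kappa)_j$. Both $g$ and $g'$ are bounded by $C$ on $[0,1]$. The function $\psi(u)=u^{\kappa-1}g(u)/\Gamma(\kappa)$ has Laplace transform $\Phi$ for $\Re w>2L$.

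We claim that

$$|\Phi^{(N)}(w)|\le C(1+|w|)^{-\kappa-N}\qquad\text{for }\Re w\ge0. \tag{15}$$

For $|w|\ge4L$, use Cauchy's estimate on the disc of radius $|w|/2$. For $0<|w|\le4L$, each factor of $B$ has modulus at most one, and its $i$th derivative is at most $2\,i!\,\zeta_j|w|^{-i-1}$ in modulus. Leibniz's rule and $\sum\zeta_j\le L$ give $|B^{(i)}(w)|\le C|w|^{-2i}$ for $i\le N$. The derivative of order $N-i$ of $w^{2N}(1+w)^{-\kappa-2N}$ is $O(|w|^{N+i})$. Since $N+i\ge2i$, (15) follows.

Invert the Laplace transform $\Phi^{(N)}$ and use (15) to move the contour to the imaginary axis:

$$(-u)^N\psi(u)=\frac1{2\pi}\int_{-\infty}^\infty e^{ivu}\Phi^{(N)}(iv)\,dv .$$

As $\kappa+N>2$, both $u^N\psi(u)$ and its derivative are bounded by $C$. This gives the stated bounds on $g$ and $g'$ for $u\ge1$. Since $g$ is bounded, the Laplace identity extends analytically to all $w>0$, and $Eg(U)=w^\kappa\Phi(w)$. □

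PROOF OF (4). Placing zeros at the first $k$ atoms gives the upper bound. For the lower bound, let $y_i=y_0+a_i$. Every monic polynomial $P$ of degree $k$ satisfies

$$1=\sum_{i=1}^{k+1}\frac{P(y_i)}{\prod_{j\le k+1,\,j\ne i}(a_i-a_j)} .$$

Both sequences in (3) satisfy $a_i-a_j\ge ca_i(j-i)/j$ for $i<j$. The $i$th denominator therefore has modulus at least

$$c^k\,\frac{(i-1)!\,(k+1-i)!}{(k+1)^k}\,a_1\cdots a_{i-1}\,a_i^{k+1-i}\ge e^{-Ck}a_1\cdots a_k .$$

Hence $\int|P|\,dG_0\ge\min_{i\le k+1}\pi_i\sum_{i\le k+1}|P(y_i)|\ge e^{-Ck}a_1\cdots a_k$. □

## REFERENCES

DESHPANDE, A., RADEMACHER, L., VEMPALA, S. and WANG, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory Comput.* **2** 225–247.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

HAHN, J. (1994). The efficiency bound of the mixed proportional hazard model. *Rev. Econom. Stud.* **61** 607–629.

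HONORÉ, B. E. (1990). Simple estimation of a duration model with unobserved heterogeneity. *Econometrica* **58** 453–473.

ISHWARAN, H. (1996a). Identifiability and rates of estimation for scale parameters in location mixture models. *Ann. Statist.* **24** 1560–1571.

ISHWARAN, H. (1996b). Uniform rates of estimation in the semiparametric Weibull mixture model. *Ann. Statist.* **24** 1572–1585.

ISHWARAN, H. (1999). Information in semiparametric mixtures of exponential families. *Ann. Statist.* **27** 159–177.

JEWELL, N. P. (1982). Mixtures of exponential distributions. *Ann. Statist.* **10** 479–484.

KOTEKAL, S. (2024). Variance estimation in compound decision theory under boundedness. *Adv. Neural Inf. Process. Syst.* **37**.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

LINDSAY, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Ann. Statist.* **11** 486–497.

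LINDSAY, B. G. (1995). *Mixture Models: Theory, Geometry and Applications*. IMS, Hayward, CA.

NGUYEN, T., LE, D., BARILETTO, N. and HO, N. (2026). Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. arXiv:2612.13478.

POLLARD, H. (1946). The representation of $e^{-x^\lambda}$ as a Laplace integral. *Bull. Amer. Math. Soc.* **52** 908–910.

POLYANSKIY, Y. and WU, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

RANSFORD, T. (1995). *Potential Theory in the Complex Plane*. Cambridge Univ. Press.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

VAN DER VAART, A. W. (1988). Estimating a real parameter in a class of semiparametric models. *Ann. Statist.* **16** 1450–1474.

WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.

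YOMDIN, Y. (2013). Remez-type inequality for smooth functions. arXiv:1306.3641.
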